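# Polynomial stability and quasi-polynomial sampling for mean-field diffusions on the torus with analytic interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ Brownian particles on a torus of fixed dimension $d$, coupled through a pair force $K$ in the mean-field scaling. The force may have any fixed strength and need not be symmetric or a gradient. The invariant measure then generally has no formula, and the mixing time can be exponential in $N$. For $K\in C^{d+4}$, we prove that a continuous drift perturbation of size $\delta\le1$ changes the logarithm of the invariant density by at most $N^\gamma\delta$ at every configuration, where $\gamma$ depends only on $d$ and the norm of $K$. For analytic $K$, we construct a sampler that reads $\operatorname{polylog}(N/\eta)$ random pair probes and solves one linear program in time $N^{O(\log^d(N/\eta))}$. With high probability over the probes, it then produces independent samples within total variation $\eta$, using $O(N/\eta^2)$ Euler steps each. It needs no training samples and no mixing assumption.

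## 1. Introduction

Many computations in statistical physics and collective dynamics require samples from the stationary law of a large system of interacting diffusions. A basic model is
$$
dX^i=\frac1N\sum_{j=1}^NK(X^i,X^j)\,dt+\sqrt2\,dW^i,\qquad X^i\in\mathbb T^d,\quad i=1,\dots,N. \tag{1.1}
$$
When $K$ derives from a symmetric potential, the stationary law is a Gibbs measure. For other forces, such as nonreciprocal ones [2], it is generally known only as the solution of a Fokker–Planck equation in $dN$ variables. Direct simulation is then the standard tool. It can be exponentially slow in $N$ when the limiting McKean–Vlasov dynamics has several stable states [3, 4].

Guo, Li and Zhang [1] proposed to avoid the mixing cost by amortization. An encoder reads the coefficients once through random sensors, and a decoder generates samples cheaply. Their largest experiment treats 32 particles whose interaction is observed only through isolated pairs. Their theory gives qualitative continuity of the invariant measure and expressivity of the sampler, with a sensor bound that is exponential in the dimension of the state space. They leave open sample-free training and scaling in the number of particles. This raises two questions. How accurately must the pair force be known in order to determine the $N$-particle law? And can that law be sampled much faster than the dynamics mixes?

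Existing sampling guarantees use additional structure. Functional inequalities give efficient mean-field samplers in the rapidly mixing regime [5]. Koehler, Lee and Risteski [6] sample approximately low-rank Ising models even when Glauber dynamics is slow, using the explicit Gibbs density. Leclerc and Monmarché [7] explore local minimizers of a free energy. Sample-free neural methods for non-gradient drifts appear in [8, 9]. On the perturbation side, the usual bounds grow with the mixing time [10]. The closest precedent for our work is O'Cinneide's theorem [11], refined in [12] and related to the estimation bounds of [13]. It bounds the entrywise relative condition number of a finite chain by a multiple of its number of states. For (1.1), a discretization with $k$ sites has $\binom{N+k-1}{k-1}$ unlabeled states, and this number grows faster than the discretization error decreases. To our knowledge, neither a subexponential stability bound nor a subexponential sampler was known for non-gradient forces of arbitrary strength.

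We replace the number of states by the amount of information that the dynamics retains about its initial condition. This leads to three results.

- For $K\in C^{d+4}$, the system retains only $O(\log N)$ bits about its initial configuration after a time $O(\log N)$ (Proposition 4.2).
- For the same kernels, the map from the drift to the log-density of the invariant measure has a **polynomial** condition number in the supremum norm (Theorem 4.6). This holds through phase transitions and controls the relative error of every rare event.
- For analytic $K$, polylogarithmically many pair probes and a **quasi-polynomial** encoding step give a sampler with polynomial cost per sample (Theorem 5.5). For each fixed $C^\infty$ kernel, the total cost is $\exp(O(N^\theta))$ for every $\theta>0$ (Corollary 5.6).

The proofs borrow several tools. The information bound uses determining modes [14], nudging [15], and a Girsanov transformation on finitely many modes as in [16]. Our convex test function is related to the truncation method for elliptic equations with measure data [17]. We also use the bridge representation of transition densities [18] together with a cavity argument. Linear programs for stationary laws of Markov chains are reviewed in [19].

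Section 2 fixes the setting and Section 3 describes the sampler. Section 4 treats stability, and Section 5 treats accuracy and cost. The proofs are in Appendix A.

## 2. Problem Setting

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and $\Omega=(\mathbb T^d)^N$, with $N\ge2$. Densities refer to normalized Lebesgue measure. For a drift $b=(b_1,\dots,b_N)$ on $\Omega$, put $\|b\|=\max_i\sup_x|b_i(x)|$. The drift of (1.1) is
$$
b^K_i(x)=\frac1N\sum_jK(x_i,x_j).
$$
We write $\mathcal L=\Delta+b^K\cdot\nabla$ for its generator, $P_t$ for its semigroup, $p_t$ for its transition density, and $\mu=\rho\,dx$ for its invariant measure. A function or measure is *symmetric* if it is invariant under permutations of the particles.

Fix $\Lambda\ge1$. We use two classes of kernels.

1. $\mathcal K(\Lambda)$ consists of the $K\in C^{d+4}(\mathbb T^d\times\mathbb T^d;\mathbb R^d)$ whose derivatives of order $0,\dots,d+4$ are bounded by $\Lambda$.
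2. For $0<r\le1$, $\mathcal K(\Lambda,r)$ consists of the $K\in\mathcal K(\Lambda)$ that extend holomorphically to $U\times U$ with $|K|\le\Lambda$, where $U=\{w\in(\mathbb C/2\pi\mathbb Z)^d:|\operatorname{Im}w|_\infty<r\}$.

External forces can be absorbed into $K$. A time change turns noise $\sqrt{2/\beta}$ into $\sqrt2$ and replaces $K$ by $\beta K$, so every fixed temperature is covered. **Constants denoted by $C$, $A$ or $\gamma$, with or without numerical subscripts, depend only on $d$ and $\Lambda$.**

A *pair probe* is a triple $(x,y,K(x,y))$ with $(x,y)$ uniform on $\mathbb T^{2d}$. It corresponds to the first record of a pair trajectory in [1]. The encoder receives $m$ independent probes, and the decoder has no further access to $K$. We charge unit cost for arithmetic, rounding, elementary functions, and uniform or Gaussian draws.

**Remark 2.1 (Exponential metastability occurs).** Take $d=1$ and $K(x,y)=-16\sin x\cos y$. Then $\rho\propto e^{8Ns^2}$ with $s=N^{-1}\sum_i\cos x_i$. The set $[-\pi/3,\pi/3]^N$ shows that the normalizing constant is at least $3^{-N}e^{2N}$. Hence $\mu(|s|\le1/4)\le(3e^{-3/2})^N<0.67^N$. The mean-zero test function $\max(-1,\min(1,4s))$ then shows that the spectral gap is exponentially small.

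## 3. The pair probe sampler

The encoder has two parameters, a degree $M\ge1$ and a tolerance $\tau>0$.

### 3.1 Fitting the pair force

Divide $\mathbb T^{2d}$ into $n_c=(26dM)^{2d}$ equal cubes and keep one probe from each. Let $\hat K$ be the least squares fit to these readings among real trigonometric polynomials of degree at most $M$ in each variable.

### 3.2 A linear program on occupation numbers

Let $\Gamma\subset\mathbb T^d$ be the uniform grid with $k=(2M+1)^d$ points. Its cardinal functions are
$$
\chi_w(x)=k^{-1}\sum_{|\xi|_\infty\le M}e^{\mathrm i\xi\cdot(x-w)},\qquad w\in\Gamma .
$$
Let $\mathcal N$ be the set of occupation vectors $n=(n_v)_{v\in\Gamma}$ of $N$ particles, so that $|\mathcal N|\le(N+1)^k$. Draw an edge $n\to n'$ when $n'$ is obtained by moving one particle from a site $v$ to a site $w\ne v$. Give this edge the rate
$$
Q(n,n')=n_v\Big[\Delta\chi_w(v)+\Big(\frac1N\sum_{v'}n_{v'}K(v,v')\Big)\cdot\nabla\chi_w(v)\Big]. \tag{3.1}
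$$
Let $\hat Q$ be the same expression with $\hat K$ in place of $K$, rounded to a multiple of $\tau/4$.

These spectral collocation rates are very accurate, but they have both signs and do not define a Markov chain. We therefore look for a nonnegative vector that is stationary for some nearby rates. The unknowns are masses $\pi(n)$ and real fluxes $J(n,n')$, subject to
$$
\begin{gathered}
\pi\ge0,\qquad\sum_n\pi(n)=1,\qquad\sum_{n'}J(n,n')=\sum_{n'}J(n',n)\quad\text{for all }n,\\
|J(n,n')-\pi(n)\hat Q(n,n')|\le\tau\,\pi(n)\quad\text{for all edges}.
\end{gathered} \tag{3.2}
$$
A solution determines a symmetric probability measure $\nu$ on $\Gamma^N$ whose occupation vector has law $\pi$.

**Algorithm 1 (Encoding and sampling).**

*Encode once:*

1. Read $m$ pair probes and compute $\hat K$.
2. Find any solution of (3.2) and store the cumulative sums of $\pi$. Report failure if a cube is empty or (3.2) is infeasible.

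*For each sample:*

3. Draw $n\sim\pi$ and label its particles uniformly at random.
4. From this configuration, run the Euler–Maruyama scheme for (1.1) with force $\hat K$ up to time $2$. Return the endpoint.

## 4. Stability of the invariant measure

Throughout this section $K\in\mathcal K(\Lambda)$. Analyticity is not needed.

### 4.1 Transition densities and logarithmic memory

**Lemma 4.1 (Transition densities).** *Let $b,b'$ be continuous drifts with $\|b\|,\|b'\|\le\Lambda+1$ and $\|b-b'\|\le1$. The diffusions with these drifts and noise $\sqrt2$ have continuous transition densities $p_t,p_t'$ for $0<t\le1$, and*
$$
e^{-CN}\le p_1\le e^{CN},\qquad|\log(p'_t/p_t)|\le CN\|b-b'\|\quad(0<t\le1).
$$

By Doeblin's theorem, each such diffusion has a unique invariant measure. Its density is continuous and lies between $e^{-CN}$ and $e^{CN}$.

**Proposition 4.2 (Logarithmic memory).** *There are an integer $1\le T\le C\log N$ and a probability measure $\Xi$ on $\Omega$ such that*
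$$
\sup_{x\in\Omega}\mathrm{KL}\big(P_T(x,\cdot)\,\|\,\Xi\big)\le C\log N .
$$

In particular, the mutual information between $X_0$ and $X_T$ is at most $C\log N$ for every initial law. In the proof, an observer receives a bounded amount of information per unit time and tracks the empirical measure to accuracy $N^{-1/2}$. At a further entropy cost $O(\log N)$, the particles can be driven by the observer's field. They are then conditionally independent and forget their initial positions.

We fix this $T$ from now on.

### 4.2 From memory to stability

If $I$ denotes the bound in Proposition 4.2, the entropy inequality gives $P_T(x,E)\log(1/\Xi(E))\le I+\log2$. Hence, with $q=\lceil4e^{2I}\rceil\le N^C$,
$$
\Xi(E)\le1/q\quad\Longrightarrow\quad P_T(x,E)\le1/2\ \text{ for all }x. \tag{4.1}
$$
Thus no observable can linger strictly between two consecutive $q$-quantiles of its law under $\Xi$. The next lemma turns this into an inequality.

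**Lemma 4.3 (A convex test function).** *For every $u\in C(\Omega)$ there is a convex $C^2$ function $\psi$ on $[\min u,\max u]$, with $0\le\psi'\le2q\log(1+\operatorname{osc}u)$, such that for all $x$,*
$$
\mathbb E_x|u(X_T)-u(x)|\le1+6\big[P_T\psi(u)-\psi(u)-\psi'(u)(P_Tu-u)\big](x).
$$

We apply the lemma to a solution of the Poisson equation. That solution may be exponentially large, but only the logarithm of its size enters.

**Definition 4.4 (Balanced measure).** For a probability measure $\sigma$ and $F\in C(\Omega)$, let
$$
\mathcal V_\sigma(F)=\sup_{0\le t\le T}\int\mathbb E_x|F(X_t)-F(x)|\,\sigma(dx).
$$
We call $\sigma$ *$\delta$-balanced* if $|\sigma(P_tF-F)|\le\delta\,\mathcal V_\sigma(F)$ for all $F\in C(\Omega)$ and $0\le t\le T$.

**Proposition 4.5 (Balance implies accuracy).** *There is $\gamma_1$ such that every $\delta$-balanced $\sigma$ with $N^{\gamma_1}\delta\le1$ satisfies*
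$$
\Big\|\frac{d(\sigma P_1)}{d\mu}-1\Big\|_\infty\le N^{\gamma_1}\delta .
$$

By Lemma 4.1, the invariant measure of a slightly perturbed diffusion is balanced. This gives the first main theorem.

**Theorem 4.6 (Polynomial stability).** *There is $\gamma=\gamma(d,\Lambda)$ with the following property. Let $N\ge2$ and $K\in\mathcal K(\Lambda)$, and let $b'$ be any continuous drift on $\Omega$ with $\|b'-b^K\|\le1$. The invariant density $\rho'$ of $dX=b'(X)dt+\sqrt2\,dW$ satisfies*
$$
\sup_{x\in\Omega}\Big|\log\frac{\rho'(x)}{\rho(x)}\Big|\le N^\gamma\,\|b'-b^K\| .
$$

**Remark 4.7.** The perturbation need not be symmetric or of mean-field form. A factor $N$ is unavoidable: for $d=1$, $K=0$ and $b_i'=-\delta\sin x_i$, the function $\log\rho'$ has oscillation $2N\delta$.

## 5. Accuracy and cost of the sampler

Throughout this section $K\in\mathcal K(\Lambda,r)$, except in Corollary 5.6.

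### 5.1 Analyticity uniformly in the number of particles

Moving one particle into the complex strip changes the size of the transition density by at most a bounded factor. The bound is relative, so it remains useful at exponentially unlikely configurations.

**Lemma 5.1 (Analytic Harnack inequality).** *For $0<t\le1$, $p_t$ extends holomorphically to $U^N\times U^N$. There is $A\ge1$ such that, for $x,y\in\Omega$, $\zeta\in U^N$ and $S=\{i:\zeta_i\ne0\}$,*
$$
\begin{gathered}
|p_1(x+\zeta,y)|\le A^{|S|}p_1(x,y),\qquad|p_1(x,y+\zeta)|\le A^{|S|}p_1(x,y),\\
|p_t(x+\zeta,y+\zeta)|\le A^{|S|}p_t(x,y).
\end{gathered}
$$
*In particular, $\rho$ is holomorphic on $U^N$ and $|\rho(y+\zeta)|\le A^{|S|}\rho(y)$.*

### 5.2 A certificate for approximate stationarity

Let $\mathcal H$ be the space of bounded symmetric holomorphic functions on $U^N$ that are real on $\Omega$. Write $x^{i\to w}$ for $x$ with particle $i$ moved to $w$, and set
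$$
[\phi](x)=\max_i\sup_{w\in U}|\phi(x^{i\to w})-\phi(x)| .
$$
A symmetric probability measure $\nu$ has *residual at most $\delta$* if
$$
|\nu(\mathcal L\phi)|\le\delta\,\nu([\phi])\qquad\text{for all }\phi\in\mathcal H. \tag{5.1}
$$

**Proposition 5.2 (Small residual implies accuracy).** *There is $\gamma_2$ such that, if $\nu$ has residual at most $\delta$ and $N^{\gamma_2}\delta\le1$, then*
$$
\Big\|\frac{d(\nu P_2)}{d\mu}-1\Big\|_\infty\le N^{\gamma_2}\delta .
$$

**Lemma 5.3 (The linear program).** *Put $\varepsilon=r^{-d-2}e^{-rM/2}$. There is $C_0$ such that, if $C_0N^2M\varepsilon\le\tau\le1$ and $\max|\hat Q-Q|\le\tau/2$, then (3.2) is feasible and every solution has residual at most $2k^2\tau$.*

**Lemma 5.4 (The probes).** *Let $0<\alpha<1$ and $m\ge n_c\log(n_c/\alpha)$. With probability at least $1-\alpha$, every cube contains a probe and $\|\hat K-K\|_\infty\le CM^dr^{-2d}e^{-rM/2}$.*

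### 5.3 The sampling theorem

**Theorem 5.5 (Quasi-polynomial amortized sampling).** *There are $C_1,C_2,C_3$ with the following property. Let $N\ge2$, $K\in\mathcal K(\Lambda,r)$ and $\eta,\alpha\in(0,1/2]$. Run Algorithm 1 with*
$$
M=\Big\lceil\frac{C_2}{r}\log\frac N{r\eta}\Big\rceil,\qquad\tau=\big\lceil N^{C_1}k^2/\eta\big\rceil^{-1},\qquad m=\lceil n_c\log(n_c/\alpha)\rceil,
$$
*and $\lceil C_3N/\eta^2\rceil$ Euler steps. With probability at least $1-\alpha$ over the probes:*

1. *The encoder succeeds, at cost at most $Cm+N^{CM^d}$.*
2. *The density of $\nu P_2$ lies between $(1-\eta/2)\rho$ and $(1+\eta/2)\rho$ on all of $\Omega$.*
3. *Given the probes, the outputs are independent, and the law of each is within total variation distance $\eta$ of $\mu$.*

For fixed $d,\Lambda,r,\alpha$ and $\eta=1/N$, the sampler reads $O(\log^{2d}N\log\log N)$ probes and encodes in time $N^{O(\log^dN)}$. Each sample then takes one binary search, one random labeling and polynomially many Euler steps. The guarantee concerns the joint law of all $N$ particles, including the weights of its metastable phases.

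**Corollary 5.6 (Smooth forces).** *Fix $\theta>0$ and a kernel $K\in C^\infty$ that can be evaluated at any point. For all large $N$, the measure $\mu$ can be sampled within total variation distance $1/N$ at cost $\exp(O(N^\theta))$, with constants depending on $K$ and $\theta$.*

## 6. Conclusion

For sufficiently smooth mean-field diffusions on the torus, exponentially slow mixing does not cause exponential sensitivity of the invariant measure. For analytic forces, a few pair probes and one linear program suffice to sample the full $N$-particle law in quasi-polynomial time. This proves, for a class of high-dimensional nonreversible systems, the kind of separation between sampling cost and mixing time that motivates [1].

Some questions remain. We do not know whether the encoder can be made polynomial in $N$. Our exponents grow with the interaction strength and have not been optimized, and we make no claim of practical efficiency. The sampler is an explicit algorithm, and we do not show that a trained network attains its bounds. Finally, the experiment in [1] has an unbounded state space and an unscaled interaction, which our uniform bounds do not cover.

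## Appendix A. Proofs of Main Results

### A.1 Transition densities

Fix $0<t\le1$ and $x,y\in\Omega$. Let $\mathbb B$ be the law of Brownian motion $X$ in $\mathbb R^{dN}$ with generator $\Delta$, started at a lift of $x$ and conditioned on $X_t\equiv y\pmod{2\pi}$. Thus $X_t$ is a lift of $y$ chosen with Gaussian weights, and $X$ is a bridge to it. The particles are independent under $\mathbb B$. We include $X_t$ in the initial $\sigma$-field.

For a bounded progressively measurable process $\beta$, possibly complex, set
$$
\mathcal G(\beta)=\frac12\int_0^t\beta\cdot dX-\frac14\int_0^t\beta\cdot\beta\,ds,
$$
where the dot product is bilinear. Let $g_t$ be the heat kernel on $\Omega$. Girsanov's theorem and conditioning on the endpoint show that
$$
p_t(x,y)=g_t(y-x)\,\mathbb E_{\mathbb B}\,e^{\mathcal G(b(X))} \tag{A.1}
$$
is a transition density for any continuous drift $b$ (see [18]). We use this version. The formula also holds for time-dependent drifts and for a single particle.

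**Exponential moments.** Under $\mathbb B$ we have $dX^i=\sqrt2\,dB^i+h^i_s\,ds$, with $B$ a Brownian motion and $h_s^i=(X^i_t-X^i_s)/(t-s)$. Write $X^i_s-X^i_0=(s/t)D_i+Z^i_s$, where $D_i=X^i_t-X^i_0$. The coordinates of $Z_s^i$ are centered Gaussians with variance at most $2(t-s)$. Then
$$
H_i:=\int_0^t|h^i_s|\,ds\le|D_i|+\int_0^t\frac{|Z^i_s|}{t-s}\,ds .
$$
Each coordinate of $D_i$ takes values $a$ in a coset of $2\pi\mathbb Z$, with probabilities at most $e^{-(a^2-\pi^2)/4}$. The last integral is $2\sqrt t$ times the average of $|Z^i_s|/\sqrt{t-s}$ under the probability measure $ds/(2\sqrt{t(t-s)})$. Jensen's inequality therefore gives $\mathbb E e^{\lambda H_i}\le C_\lambda$ for each $\lambda>0$, uniformly in $x,y,t$.

Let $\theta$ be real and progressively measurable, with $|\theta_i|\le\lambda$ for $i\in S$ and $\theta_i=0$ otherwise. The paths outside $S$ are independent of those in $S$, so we may condition on them. Apply Cauchy–Schwarz to the martingale and drift parts of $\int\theta\cdot dX$. The exponential martingale bound and the independence of the $H_i$ give
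$$
\mathbb E_{\mathbb B}\big[e^{\int\theta\cdot dX}\,\big|\,X^j,\ j\notin S\big]\le e^{C_\lambda|S|}. \tag{A.2}
$$

**Tilted moments.** Let $\beta$ be real with all $|\beta_i|\le\lambda$, and put $Z_\beta=\mathbb E_{\mathbb B}e^{\mathcal G(\beta)}$. By (A.2) and the inequality $\mathbb Ee^Y\ge1/\mathbb Ee^{-Y}$, we have $|\log Z_\beta|\le C_\lambda N$. Define $\mathbb Q_\beta=Z_\beta^{-1}e^{\mathcal G(\beta)}\mathbb B$. If all $|\theta_i|\le\lambda a$ with $0<a\le1$, then Jensen's inequality and (A.2) give
$$
\mathbb E_{\mathbb Q_\beta}e^{\int\theta\cdot dX}\le\Big(Z_\beta^{-1}\,\mathbb E_{\mathbb B}\,e^{\mathcal G(\beta)+a^{-1}\int\theta\cdot dX}\Big)^a\le e^{C_\lambda Na}. \tag{A.3}
$$

**Shifting the endpoints.** For real $\zeta,\zeta'$, let $\varphi_s=\zeta+(s/t)(\zeta'-\zeta)$. The bridge with shifted endpoints is $X+\varphi$. Its Gaussian weight is multiplied by $\exp(-\frac12\dot\varphi\cdot(X_t-X_0)-\frac t4|\dot\varphi|^2)$. Substitution in (A.1) yields
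$$
p_t(x+\zeta,y+\zeta')=g_t(y-x)\,\mathbb E_{\mathbb B}\,e^{\mathcal G(\beta)},\qquad\beta_s=b(X_s+\varphi_s)-\dot\varphi . \tag{A.4}
$$
By (A.2), the functional $\beta\mapsto\mathbb E_{\mathbb B}e^{\mathcal G(\beta)}$ is locally bounded in the supremum norm and entire on each complex line. It is therefore holomorphic, and in particular continuous.

**Proof of Lemma 4.1.** Continuity follows from (A.4). The bounds on $p_1$ follow from $|\log Z_{b(X)}|\le CN$ and $|\log g_1|\le CN$.

Let $\delta=\|b-b'\|>0$ and $Y=\mathcal G(b'(X))-\mathcal G(b(X))$. Then $p_t'/p_t=\mathbb E_{\mathbb Q}e^Y$ with $\mathbb Q=\mathbb Q_{b(X)}$. The variable $Y$ differs from $\frac12\int(b'-b)\cdot dX$ by at most $CN\delta$. So (A.3) gives $\mathbb E_{\mathbb Q}e^{\pm Y}\le e^{CN\delta}$, which proves both the upper and the lower bound. ∎

**Proof of Lemma 5.1.** The process $\beta$ in (A.4) depends holomorphically on $(\zeta,\zeta')$ as long as all imaginary parts are smaller than $r$ in absolute value. This defines the extension, which is periodic by the identity theorem.

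Assume $S\neq\emptyset$, and represent $\zeta$ with real parts in $[-\pi,\pi]$. In each of the three cases, $\varphi^i=0$ for $i\notin S$ and $|\dot\varphi^i|\le C$. Thus $|\beta_i|\le C$ for all $i$. Define the cavity drift
$$
\bar\beta_j=\frac1N\sum_{l\notin S}K(X^j,X^l)\quad(j\notin S),\qquad\bar\beta_j=0\quad(j\in S).
$$
For $j\notin S$ we have $|\beta_j-\bar\beta_j|\le\Lambda|S|/N$. Hence $Y=\operatorname{Re}\mathcal G(\beta)-\mathcal G(\bar\beta)$ differs by at most $C|S|$ from $Y_1+Y_2$, where
$$
Y_1=\frac12\sum_{i\in S}\int\operatorname{Re}\beta_i\cdot dX^i,\qquad Y_2=\frac12\sum_{j\notin S}\int\operatorname{Re}(\beta_j-\bar\beta_j)\cdot dX^j .
$$
The density of $\mathbb Q=\mathbb Q_{\bar\beta}$ involves only particles outside $S$. Therefore (A.2) gives $\mathbb E_{\mathbb Q}e^{\pm2Y_1}\le e^{C|S|}$. Estimate (A.3) with $a=|S|/N$ gives the same bound for $Y_2$. By Cauchy–Schwarz, $\mathbb E_{\mathbb Q}e^{\pm Y}\le e^{C|S|}$.

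The shifted density thus has modulus at most $g_t(y-x)Z_{\bar\beta}\,e^{C|S|}$. The same argument with $\varphi=0$ and the same set $S$ gives $p_t(x,y)\ge g_t(y-x)Z_{\bar\beta}\,e^{-C|S|}$. Dividing proves the three inequalities. Integrating the second against $\mu(dx)$ proves the claim about $\rho$. ∎

### A.2 Logarithmic memory

**Proof of Proposition 4.2.** Let $\ell=\lfloor d/2\rfloor+2$, so that $\ell>d/2+1$ and $2\ell\le d+4$. We work in the real space $H^{-\ell}(\mathbb T^d)$, with norm
$$
|f|_*^2=\sum_\xi(1+|\xi|^2)^{-\ell}|\hat f(\xi)|^2 .
$$
The probability measures form a compact convex subset $\mathcal P$. The nearest point projection $\mathfrak p$ onto $\mathcal P$ is $1$-Lipschitz.

Write $Kf(x)=\langle f,K(x,\cdot)\rangle$. Then $\|Kf\|_{C^\ell}\le C|f|_*$. Multiplication by a $C^\ell$ function is bounded on $H^{-\ell}$. Hence $B(f)=(\mathfrak pf)\,K(\mathfrak pf)$ is bounded and satisfies
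$$
|B(f)-B(f')|_*\le L|f-f'|_*,\qquad L=L(d,\Lambda).
$$

Start (1.1) at $x$. The empirical measure $\hat\mu_t=N^{-1}\sum_i\delta_{X^i_t}$ is bounded in $H^{1-\ell}$ and solves
$$
d\hat\mu=\big(\Delta\hat\mu-\nabla\cdot B(\hat\mu)\big)dt+d\mathcal M .
$$
The $\xi$-th Fourier coefficient of the martingale $\mathcal M$ has quadratic variation rate $2|\xi|^2/N$. Since $2\ell-2>d$, the total rate in $H^{-\ell}$ is at most $C/N$.

*Step 1: the observer.* Put $\lambda=L^2+2$. Let $\Pi$ be the projection onto the modes $0<|\xi|^2\le\lambda$. Let $V$ be a standard Brownian motion in the range of $\Pi$, independent of $W$. Put $a_t^2=e^{-t}+1/N$, and define
$$
d\omega=\big(\Delta\omega-\nabla\cdot B(\omega)\big)dt+dY,\qquad dY=\lambda\Pi(\hat\mu-\omega)\,dt+a_t\,dV, \tag{A.5}
$$
with $\omega_0$ the uniform density and $Y_0=0$.

The drift is the Laplacian plus a globally Lipschitz map from $H^{-\ell}$ to $H^{-\ell-1}$. Such an equation has a unique variational solution in the triple $H^{1-\ell}\subset H^{-\ell}\subset H^{-1-\ell}$, and Itô's formula holds for the squared norm [20, Theorems 4.2.4 and 4.2.5]. Deterministic uniqueness for $\omega-Y$ shows that $\omega$ is a nonanticipating function of the path $Y$. This function does not depend on $x$.

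The error $D=\hat\mu-\omega$ has no zero mode. Itô's formula gives
$$
\frac d{dt}\mathbb E|D|_*^2\le\mathbb E\big[-2|\nabla D|_*^2+2L|\nabla D|_*|D|_*-2\lambda|\Pi D|_*^2\big]+Ca_t^2 .
$$
We have $2L|\nabla D|_*|D|_*\le|\nabla D|_*^2+L^2|D|_*^2$ and $|\nabla D|_*^2+2\lambda|\Pi D|_*^2\ge\lambda|D|_*^2$. The right side is thus at most $-2\mathbb E|D|_*^2+Ca_t^2$. Since $|D_0|_*\le C$,
$$
\mathbb E|D_t|_*^2\le Ca_t^2\qquad(t\ge0). \tag{A.6}
$$

*Step 2: change of measure.* Let $T_1=\lceil\log N\rceil$, and let $T>T_1$ be an integer chosen below. Define $\vartheta=(\vartheta^1,\dots,\vartheta^N,\vartheta^V)$ by
$$
\vartheta^i_t=\frac{\mathbf 1_{\{t\ge T_1\}}}{\sqrt2}\,K(\hat\mu_t-\mathfrak p\omega_t)(X^i_t),\qquad\vartheta^V_t=\frac{\lambda\Pi D_t}{a_t}.
$$
The $\vartheta^i$ are bounded, and $\Pi\omega$ solves a finite-dimensional linear equation with bounded forcing and additive noise. So on $[0,T]$, $|\vartheta_t|$ grows at most linearly in $\sup_{s\le t}|V_s|$. This is Beneš's condition for Girsanov's theorem [21, Corollary 3.5.16]. We obtain a measure $\tilde{\mathbb P}$ under which $(\tilde W,\tilde V)=(W,V)+\int\vartheta\,dt$ is a standard Brownian motion.

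We have $|\vartheta_t^i|\le C|D_t|_*$, and $a_t^2\le2/N$ for $t\ge T_1$. Hence (A.6) gives
$$
\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})=\frac12\,\mathbb E\int_0^T|\vartheta_t|^2dt\le CT. \tag{A.7}
$$

*Step 3: forgetting.* Under $\tilde{\mathbb P}$ we have $dY=a_t\,d\tilde V$. So $\omega$ is independent of $\tilde W$, and its law does not depend on $x$. On $[T_1,T]$,
$$
dX^i=K(\mathfrak p\omega_t)(X^i)\,dt+\sqrt2\,d\tilde W^i .
$$
Given $\omega$ and $X_{T_1}$, the particles are therefore independent, with a common drift bounded by $\Lambda$.

By (A.1) for one particle, their unit-time transition densities lie in $[1/C_*,C_*]$ for some $C_*=C_*(d,\Lambda)$. Let $\mathsf p_\omega(v,w)$ be their transition density from $T_1$ to $T=T_1+j+1$. After $j$ units of time, the laws started at $v$ and at $0$ differ by at most $(1-1/C_*)^j$ in total variation. The last unit of time then gives
$$
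\mathsf p_\omega(v,w)\le\big(1+C_*^2(1-1/C_*)^j\big)\,\mathsf p_\omega(0,w).
$$
Choose $j\le C\log N$ so that the factor is at most $1+1/N$, and set $\Xi=\tilde{\mathbb E}\big[(\mathsf p_\omega(0,w)\,dw)^{\otimes N}\big]$. This measure does not depend on $x$, and the law of $X_T$ under $\tilde{\mathbb P}$ is at most $e\,\Xi$. Data processing and (A.7) give
$$
\mathrm{KL}(P_T(x,\cdot)\,\|\,\Xi)\le CT+1\le C\log N .\qquad∎
$$

### A.3 Stability

**Proof of Lemma 4.3.** Assume that $u$ is not constant. Let $c_0=\min u$, $c_q=\max u$, and $c_j=\inf\{c:\Xi(u\le c)\ge j/q\}$ for $0<j<q$. Then $\Xi(c_{j-1}<u<c_j)\le1/q$ for all $j$. Define
$$
h(v)=1+\operatorname{dist}(v,\{c_0,\dots,c_q\}),\qquad\psi''=1/h,\qquad\psi'(c_0)=0 .
$$
Each of the $q$ intervals contributes at most $2\log(1+\operatorname{osc}u)$ to $\int\psi''$. This gives the bound on $\psi'$.

Fix $x$. Put $v=u(x)$, $w=u(X_T)$, $a=|w-v|$ and $\bar a=\mathbb E_xa$. If $v$ lies in an open interval $(c_{j-1},c_j)$, then by (4.1), $w$ lies outside it with probability at least $1/2$. On that event $a\ge h(v)-1$. Thus $h(v)\le1+2\bar a$. This also holds if $v$ is one of the $c_j$.

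Between $v$ and $w$ we have $h\le h(v)+a$. Taylor's formula gives
$$
\psi(w)-\psi(v)-\psi'(v)(w-v)\ge\frac{a^2}{2(h(v)+a)} .
$$
The right side is convex in $a$. By Jensen's inequality, the expectation of the left side is at least
$$
\frac{\bar a^2}{2(1+3\bar a)}\ge\frac{3\bar a-1}{18}.
$$
Rearranging proves the lemma. ∎

**Proof of Proposition 4.5.** Let $R=\max d(\sigma P_1)/d\mu$, which lies in $[1,\infty)$. Fix $y\in\Omega$ and put $f=p_1(\cdot,y)/\rho(y)$. Then $\mu(f)=1$, and $\sigma(f)$ is the value of $d(\sigma P_1)/d\mu$ at $y$. Since $\sigma P_{1+t}\le R\mu$ and the densities are continuous,
$$
\sigma(P_tf)\le R\qquad(t\ge0). \tag{A.8}
$$

Lemma 4.1 gives $\|P_tf-1\|_\infty\le e^{CN}(1-e^{-CN})^{\lfloor t\rfloor}$. So $u=\int_0^\infty(P_tf-1)\,dt$ is continuous, and $\operatorname{osc}u\le e^{CN}$. Lemma 4.3 provides $\psi$ with $|\psi'|\le L:=N^C$, where $C$ does not depend on $y$. From $u-P_su=\int_0^s(P_tf-1)\,dt$ and (A.8),
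$$
\sigma\big(P_t|u-P_su|\big)\le2TR\qquad(t\ge0,\ 0\le s\le T). \tag{A.9}
$$

For $t\le T$, the Markov property and conditional Jensen inequality give
$$
\mathbb E_x|u(X_t)-u(x)|\le\mathbb E_x|u(X_T)-u(x)|+P_t|u-P_{T-t}u|(x).
$$
Integrate against $\sigma$, and apply Lemma 4.3 and (A.9). Then use balance for $F=\psi(u)$, noting that $\mathcal V_\sigma(\psi(u))\le L\,\mathcal V_\sigma(u)$. The result is
$$
\mathcal V_\sigma(u)\le1+6\delta L\,\mathcal V_\sigma(u)+12LTR+2TR .
$$
Suppose $64L\delta\le1$. As $\mathcal V_\sigma(u)$ is finite, it follows that $\mathcal V_\sigma(u)\le30LTR$.

Balance for $F=u$ now gives
$$
\Big|\frac1T\int_0^T\sigma(P_tf)\,dt-1\Big|=\frac{|\sigma(u-P_Tu)|}T\le30L\delta R .
$$
By (A.8), $\mathcal V_\sigma(f)\le2R$. So balance for $F=f$ gives $|\sigma(P_tf)-\sigma(f)|\le2\delta R$ for $t\le T$. Hence $|\sigma(f)-1|\le32L\delta R$.

Maximizing over $y$ gives $R\le1+R/2$, so $R\le2$. Therefore $|\sigma(f)-1|\le64L\delta$ for every $y$. Choose $\gamma_1$ with $64L\le N^{\gamma_1}$. ∎

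**Proof of Theorem 4.6.** Put $\delta=\|b'-b^K\|$ and $\mu'=\rho'dx$, and let $P'_t$ be the perturbed semigroup. Lemma 4.1 and the semigroup property give $e^{-CNT\delta}P_t\le P'_t\le e^{CNT\delta}P_t$ as kernels for $t\le T$. Since $\mu'P_t'=\mu'$,
$$
\mu'(P_tF-F)=\iint\big(F(y)-F(x)\big)(P_t-P'_t)(x,dy)\,\mu'(dx).
$$
Thus $\mu'$ is $(e^{CNT\delta}-1)$-balanced.

Let $\gamma_0$ be large. If $\delta\le N^{-\gamma_0}$, Proposition 4.5 shows that the log-density of $\mu'P_1$ is within $N^C\delta$ of $\log\rho$. By Lemma 4.1 and $\mu'=\mu'P_1'$, it is also within $CN\delta$ of $\log\rho'$. If $\delta>N^{-\gamma_0}$, we use the crude bound $|\log(\rho'/\rho)|\le CN\le CN^{\gamma_0+1}\delta$. ∎

### A.4 The sampler

**Proof of Proposition 5.2.** Assume $2A^3\delta\le1$. We show that $\sigma=\nu P_1$ is $8AT\delta$-balanced, after which Proposition 4.5 gives the claim. Symmetrizing $F$ preserves $\sigma(P_tF-F)$ and does not increase $\mathcal V_\sigma(F)$. So we may take $F$ symmetric.

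For symmetric $G\in C(\Omega)$, define
$$
\Theta_G(x)=\iint p_1(x,y)\,p_1(x,y')\,|G(y)-G(y')|\,dy\,dy' .
$$
By Lemma 5.1, $P_1G$ and $\Theta_G$ belong to $\mathcal H$. The identity $\int p_1(x',y)\,dy=1$ extends to complex $x'$, so
$$
P_1G(x')-P_1G(x)=\iint p_1(x',y)\,p_1(x,y')\,\big(G(y)-G(y')\big)\,dy\,dy' .
$$
Taking $x'=x^{i\to w}$ gives
$$
[P_1G]\le A\,\Theta_G. \tag{A.10}
$$

Next we bound $\nu(\Theta_F)$. For $0<s\le1$,
$$
P_s\Theta_F(x+\zeta)=\int p_s(x+\zeta,y+\zeta)\,\Theta_F(y+\zeta)\,dy .
$$
This holds for real $\zeta$ and extends $P_s\Theta_F$ holomorphically to $U^N$. Lemma 5.1 bounds its modulus by $A^{3|S|}P_s\Theta_F(x)$. So $P_s\Theta_F\in\mathcal H$ and $[P_s\Theta_F]\le2A^3P_s\Theta_F$. By (5.1),
$$
\Big|\frac d{ds}\nu(P_s\Theta_F)\Big|\le2A^3\delta\,\nu(P_s\Theta_F).
$$
Grönwall's inequality gives $\nu(\Theta_F)\le e\,\sigma(\Theta_F)$. Since $\Theta_F(x)\le2\mathbb E_x|F(X_1)-F(x)|$, we get $\nu(\Theta_F)\le2e\,\mathcal V_\sigma(F)$.

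The triangle inequality gives $\Theta_{P_sF}\le\Theta_F+2P_1|P_sF-F|$. Hence $\nu(\Theta_{P_sF})\le8\,\mathcal V_\sigma(F)$ for $s\le T$. Finally, (5.1) and (A.10) give, for $t\le T$,
$$
|\sigma(P_tF-F)|=\Big|\int_0^t\nu(\mathcal LP_1P_sF)\,ds\Big|\le8AT\delta\,\mathcal V_\sigma(F).\qquad∎
$$

**Proof of Lemma 5.3.** If $g$ is bounded and holomorphic on $U$, then $|\hat g(\xi)|\le e^{-r|\xi|_1}\sup_U|g|$. Moreover,
$$
\sum_{|\xi|_\infty>M}|\xi|_1^2\,e^{-r|\xi|_1}\le C\varepsilon .
$$
The interpolant $\mathcal Ig=\sum_wg(w)\chi_w$ replaces each frequency by its alias in $[-M,M]^d$. Therefore the first and second derivatives of $g-\mathcal Ig$ are bounded on $\mathbb T^d$ by $C\varepsilon\sup_U|g|$.

Let $z\in\Gamma^N$ have occupation vector $n$. For symmetric $\phi$, write $\phi(n)=\phi(z)$ and put $\phi_i(w)=\phi(z^{i\to w})-\phi(z)$. Definition (3.1) says that
$$
Q\phi(n):=\sum_{n'}Q(n,n')\big(\phi(n')-\phi(n)\big)=\sum_i\big(\Delta+b^K_i(z)\cdot\nabla\big)(\mathcal I\phi_i)(z_i). \tag{A.11}
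$$

*Step 1: every solution has a small residual.* Let $\phi\in\mathcal H$. Without $\mathcal I$, the right side of (A.11) equals $\mathcal L\phi(z)$. So $|\mathcal L\phi(z)-Q\phi(n)|\le CN\varepsilon\,[\phi](z)$.

Conservation of flux gives $\sum_{n,n'}J(n,n')(\phi(n')-\phi(n))=0$. Each vertex has at most $k^2$ outgoing edges, and $|J(n,n')-\pi(n)Q(n,n')|\le\frac32\tau\pi(n)$. Since $\pi\ge0$,
$$
|\nu(\mathcal L\phi)|\le\big(\tfrac32k^2\tau+CN\varepsilon\big)\,\nu([\phi])\le2k^2\tau\,\nu([\phi]).
$$

*Step 2: a solution exists.* Let $\mathsf S$ truncate Fourier series on $\Omega$ to degree $M$ in every coordinate. Then $\mathsf S=\prod_i(\mathrm{Id}-E_i)$, where $E_i$ keeps the frequencies with $|\xi_i|_\infty>M$.

Let $G$ be $\rho$ or a component of $b^K\rho$. Expand $G$ in the variables indexed by a set $S$, holding the others at their values in $x$. Lemma 5.1 and the Fourier coefficient bound give
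$$
\Big|\Big(\prod_{i\in S}E_i\Big)G(x)\Big|\le\Lambda\,(CA\varepsilon)^{|S|}\rho(x).
$$
Summing over nonempty $S$, and taking $C_0$ large, we obtain
$$
|\mathsf SG-G|\le\Lambda\big((1+CA\varepsilon)^N-1\big)\rho\le CN\varepsilon\,\rho .
$$
Hence $\tilde\rho=\mathsf S\rho\ge\rho/2$, and the drift $\tilde b=\mathsf S(b^K\rho)/\tilde\rho$ satisfies $\|\tilde b-b^K\|\le CN\varepsilon$.

By permutation symmetry, $\tilde b_i(z)$ depends only on $z_i$ and the occupation vector of $z$. Let $\tilde Q$ be the rates (3.1) with this drift. Since $|\nabla\chi_w|\le CM$, we have $|\tilde Q-Q|\le CN^2M\varepsilon\le\tau/2$.

Let $\pi(n)$ be the sum of $k^{-N}\tilde\rho(z)$ over all $z$ with occupation vector $n$, and put $J(n,n')=\pi(n)\tilde Q(n,n')$. Grid averages integrate trigonometric polynomials of degree at most $2M$ in each coordinate exactly. So $\pi$ is a probability vector, and the inequalities in (3.2) hold.

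It remains to check conservation. Let $\phi$ be any symmetric function on $\Gamma^N$, with trigonometric interpolant $\Phi$. By (A.11) for $\tilde b$ and exactness of the grid average,
$$
\sum_{n,n'}J(n,n')\big(\phi(n')-\phi(n)\big)=\int\big(\mathsf S\rho\;\Delta\Phi+\mathsf S(b^K\rho)\cdot\nabla\Phi\big)\,dx=\int\rho\,\mathcal L\Phi\,dx=0 .
$$
The middle equality holds because $\mathsf S$ is an orthogonal projection that fixes the derivatives of $\Phi$. Taking $\phi$ to be the indicator of an occupation vector proves conservation. ∎

**Proof of Lemma 5.4.** Some cube is empty with probability at most $n_ce^{-m/n_c}\le\alpha$. Suppose that none is.

The cubes have side at most $1/(4dM)$. By Bernstein's inequality, a trigonometric polynomial of degree at most $M$ in each of $2d$ variables varies within a cube by at most half its supremum norm. Its supremum norm is thus at most twice its maximum on the selected probes.

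The Fourier truncation $K_M$ of $K$ satisfies $\|K-K_M\|_\infty\le Cr^{-2d}e^{-rM/2}$. On the selected probes, $\hat K-K_M$ is an orthogonal projection of $K-K_M$. Its values there are therefore at most $\sqrt{n_c}\,\|K-K_M\|_\infty$. Since $\sqrt{n_c}\le CM^d$, the lemma follows. ∎

**Proof of Theorem 5.5.** Take $C_1=\gamma_2+2$ and work on the event of Lemma 5.4. For each fixed $j$,
$$
(M/r)^je^{-rM/2}\le C_j\,r^{-2j}(r\eta/N)^{C_2/4}.
$$
Also $|\hat Q-Q|\le CNM\|\hat K-K\|_\infty+\tau/4$. So for large $C_2$ the hypotheses of Lemma 5.3 hold, and $N\|\hat K-K\|_\infty^2/\eta^2$ is below any prescribed positive constant.

The program is then feasible, and any solution has residual at most $2k^2\tau\le2\eta N^{-C_1}$. Proposition 5.2 bounds the relative error of $\nu P_2$ by $2\eta/N^2\le\eta/2$. This proves claim 2.

The program has $O(k^2(N+1)^k)$ variables and constraints, and its coefficients are rationals with $O(M)$ bits. A feasible rational linear program can be solved in time polynomial in its bit length [22]. The cost is therefore $N^{CM^d}$, which also covers the least squares fit. Assigning the probes to cubes costs $Cm$. This proves claim 1.

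For claim 3, let $\bar X$ be the continuously interpolated Euler scheme with step $h$, started from $\nu$. Let $\underline t$ be the last grid time before $t$. In the Euclidean norm of $\mathbb R^{dN}$, the drift $b^K$ is $C$-Lipschitz, and $\mathbb E|\bar X_t-\bar X_{\underline t}|^2\le CNh$. Girsanov's theorem and data processing give
$$
\mathrm{KL}\big(\operatorname{Law}\bar X_2\,\|\,\nu P_2\big)\le\frac14\int_0^2\mathbb E\big|b^{\hat K}(\bar X_{\underline t})-b^K(\bar X_t)\big|^2dt\le CN\big(h+\|\hat K-K\|_\infty^2\big).
$$
For large $C_2$ and $C_3$ this is at most $\eta^2/2$. Pinsker's inequality and claim 2 give total variation error at most $\eta$. The outputs are conditionally independent because each uses fresh randomness. ∎

**Proof of Corollary 5.6.** Let $D=\lceil N^{\theta/(2d)}\rceil$, and let $K_D$ be the trigonometric interpolant of $K$ of degree $D$ in each variable. Since $K$ is smooth, $\|K_D-K\|_{C^{d+4}}=O(D^{-j})$ for every $j$. Bernstein's growth bound $|K_D(z)|\le Ce^{D|\operatorname{Im}z|_1}\|K_D\|_\infty$ shows that $K_D\in\mathcal K(\Lambda',1/D)$, with $\Lambda'$ independent of $N$.

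By Theorem 4.6, the invariant measures of $K$ and $K_D$ are within $1/(2N)$ in total variation for large $N$. Apply Theorem 5.5 to $K_D$ with $\eta=1/(2N)$, using $\hat K=K_D$ in place of the fit. Then $M=O(D\log N)$, and the cost is $N^{O(M^d)}=\exp(O(N^\theta))$. ∎
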